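# Newton Differentiability v.s. Error Bounds for Complementarity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods for complementarity problems rely on complementarity functions that are Newton differentiable and satisfy a local Lipschitz error bound. Such functions exist for finite dimensional symmetric cones, but in function spaces the known constructions require a gap between norms. We show that the obstruction lies in the cone and the space. Let $K$ be a pointed closed convex cone with dense span in a real Banach space $X$. Suppose that some complementarity function has both properties at every complementary pair, with a Newton derivative that does not depend on the pair. We prove that $K$ and its dual cone are then solid and that $X$ is reflexive. This excludes the positive cone of every infinite dimensional Banach lattice and the cone of the obstacle problem. For the $p$-order cone over an infinite dimensional $L^p$ space, such a function exists exactly when $p=2$. In a separable Hilbert space, one exists if and only if the natural residual is one.

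**Keywords:** Complementarity functions, semismooth Newton method, error bound, norm gap, solid cone, reflexivity.

## 1 Introduction

Let $X\neq\{0\}$ be a real Banach space and $K\subset X$ a closed convex cone, with dual cone
$$K^+=\{y\in X^*:\langle x,y\rangle\ge0\ \text{ for all }x\in K\}.$$
Given $F:X\to X^*$, the generalized complementarity problem (GCP) asks for a point $x$ such that $(x,F(x))$ belongs to
$$M=\{(x,y)\in K\times K^+:\langle x,y\rangle=0\}.$$
In finite dimensions this covers the nonlinear, second-order cone and semidefinite complementarity problems (NCP, SOCCP and SDCP). For the nonnegative cone of $H_0^1(\Omega)$ it covers the obstacle problem.

A complementarity function (C-function) is a map $\Phi$ from $X\times X^*$ into a Banach space $Y$ with $\Phi^{-1}(0)=M$. It turns the GCP into an equation, so one wants to know which useful properties it can have at the same time. Miri and Effati [18] proved that an NCP-function cannot be both convex and differentiable. Huang, Chen and Martinez-Legaz [14] extended this to the GCP when $K$ and $K^+$ are solid, that is, have nonempty interior. Their proof uses the following fact.

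**Lemma 1.1.** ([14, Lemma 2.4]) *If $K$ and $K^+$ are solid and a C-function is Fréchet differentiable at the origin, then its derivative there is zero.*

This fact matters even without convexity. We say that $\Phi$ has an *error bound* at $m\in M$ if, for some $\kappa>0$,
$$\operatorname{dist}(z,M)\le\kappa\|\Phi(z)\|\quad\text{for all $z$ near $m$}.\tag{1}$$
A C-function as in Lemma 1.1 has no error bound at the origin. The standard remedy is to weaken differentiability [3, 13, 19, 21]. Let $G$ assign to each $z$ a bounded linear operator $G(z):X\times X^*\to Y$. Then $\Phi$ is *Newton differentiable* at $m$ with respect to $G$ if
$$\|\Phi(z)-\Phi(m)-G(z)(z-m)\|=o(\|z-m\|)\quad\text{as }z\to m.\tag{2}$$

We call $m\in M$ a *regular point* of $(\Phi,G)$ if (1) and (2) both hold. We call $\Phi$ *Newton regular* if there is one $G$ for which every point of $M$ is regular. No continuity of $\Phi$ or $G$ is assumed, and no uniformity in $m$ is required. It is essential that $G$ does not depend on $m$. An algorithm does not know the solution, and a locally Lipschitz map always satisfies (2) with a derivative tailored to one prescribed point [3].

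For finite dimensional symmetric cones, the natural residual is Newton regular [20]. In function spaces the situation is different. The usual derivative of $\max(0,\cdot)$ is a Newton derivative from $L^q(\Omega)$ to $L^p(\Omega)$ for $q>p$, but not for $q=p$ [13, 21]. This is known as the norm gap. Related positive results for the maximum functional [2] and for the solution map of the obstacle problem [4] also use stronger norms on the input. Farrell, Croci and Surowiec [8] observe that the difficulty persists for all known NCP-functions. These observations leave room for another formula, a nonlocal construction, another derivative, or another target space.

In this paper we rule out all of these possibilities. Our results are as follows.

- If $K$ is pointed, has dense span and admits a Newton regular C-function, then $K$ and $K^+$ are solid and $X$ is reflexive (Theorem 2.1). Thus the two solidity assumptions of [14] turn out to be necessary for Newton regularity.
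- Let $K$ be the epigraph of a norm which, together with its dual norm, is Fréchet differentiable off the origin. If $K$ admits a Newton regular C-function, then $X$ is isomorphic to a Hilbert space (Theorem 2.2).
- In a separable Hilbert space, a Newton regular C-function exists exactly when the natural residual is one. This is also equivalent to the existence of a one-step superlinear primal-dual Newton method for coercive affine problems with arbitrary data (Theorem 3.1).
- For the nonnegative cones of $L^2(\Omega)$ and $H_0^1(\Omega)$, every such Newton method fails to be one-step superlinear for generic data, in the sense of Baire category (Theorem 3.2).

We end this section with some conventions.

(a) Products carry the sum norm, and $\mathbb B(z,r)$ is the open ball. The set $\Omega\subset\mathbb R^d$ is nonempty, bounded and open.

(b) The cone $K$ is *pointed* if $K\cap(-K)=\{0\}$, and *total* if $K-K$ is dense. The *relative interior* of a convex set is its interior in its norm closed affine hull. A subset of a metric space is *meager* if it is a countable union of nowhere dense sets.

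(c) A Hilbert space is identified with its dual. There $P$ denotes the projection onto $K$, and $\rho(x,y)=x-P(x-y)$ is the natural residual. One has $M=\{(Pu,Pu-u):u\in X\}$. The map $\rho$ is $1$-Lipschitz and vanishes on $M$, and $z-(\rho(z),\rho(z))\in M$. Hence
$$\|\rho(z)\|\le\operatorname{dist}(z,M)\le2\|\rho(z)\|.\tag{3}$$

## 2 The main result

We first show that regularity forces every closed subset of $M$ to have a portion that is almost invariant, within $M$, under reflections. We then construct closed subsets with no such portion. The first two lemmas use only that $M$ is a closed subset of a Banach space and is the zero set of $\Phi$.

**Lemma 2.1.** *Let $Z\subset M$ be nonempty and closed, and suppose that the regular points of $(\Phi,G)$ in $Z$ form a nonmeager subset of $Z$. For every $\eta>0$ there are $m_0\in Z$ and $r,\kappa>0$ such that*
$$\operatorname{dist}(z,M)\le\kappa\|\Phi(z)\|,\qquad \kappa\|\Phi(z)-G(z)(z-m)\|\le\eta\|z-m\|\tag{4}$$
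*for all $m\in Z\cap\mathbb B(m_0,r)$ and $z\in\mathbb B(m_0,3r)$.*

**Proof.** For positive integers $j,k$, let $Z_{jk}$ consist of those $m\in Z$ for which (4), with $\kappa=j$, holds whenever $\|z-m\|<1/k$. These sets cover the regular points in $Z$.

Each $Z_{jk}$ is closed. Indeed, let $m_i\in Z_{jk}$ converge to $m$, and fix $z$ with $\|z-m\|<1/k$. Then (4) holds for $z$ and $m_i$ when $i$ is large. It passes to the limit because the single operator $G(z)$ is continuous.

Hence some $Z_{jk}$ contains a set $Z\cap\mathbb B(m_0,r)$ with $m_0\in Z$. It remains to decrease $r$ so that $4r<1/k$. □

**Lemma 2.2.** *Let $Z\subset M$ be nonempty and closed, and let $\theta>0$. Suppose that every nonempty relatively open subset of $Z$ contains distinct points $a,b$ with*
$$\operatorname{dist}(2a-b,M)\ge\theta\|a-b\|.$$
*Then, for every $(\Phi,G)$, the regular points in $Z$ form a meager subset of $Z$.*

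**Proof.** Otherwise, apply Lemma 2.1 with $\eta=\theta/5$, and take such points $a,b$ in $Z\cap\mathbb B(m_0,r)$. The point $z=2a-b$ lies in $\mathbb B(m_0,3r)$ and satisfies $z-b=2(z-a)$. Therefore
$$\Phi(z)=2\big[\Phi(z)-G(z)(z-a)\big]-\big[\Phi(z)-G(z)(z-b)\big].$$
By (4), $\operatorname{dist}(z,M)\le4\eta\|a-b\|<\theta\|a-b\|$, a contradiction. □

The next two lemmas provide such reflections in any closed convex set without relative interior. The point is that the constant is universal.

**Lemma 2.3.** *If a closed convex cone $T$ in a Banach space is not a linear subspace, then there is $d\in T$ with $\operatorname{dist}(-d,T)>\|d\|/2$.*

**Proof.** Suppose not. Then for each $d\in T$ there is $d'\in d+T\subset T$ with $\|d'\|\le\frac34\|d\|$. Iterating, we obtain $d_k\to0$ with $d_k-d\in T$. Hence $-d\in T$ for every $d\in T$, and $T$ is a subspace. □

**Lemma 2.4.** *Let $C$ be a nonempty closed convex subset of a Banach space, with empty relative interior. Every nonempty relatively open subset $U$ of $C$ contains distinct points $a,b$ with $\operatorname{dist}(2a-b,C)\ge\|a-b\|/2$.*

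**Proof.** After translating and passing to a subspace, we may assume that the closed affine hull of $C$ is the whole space. Then $C$ equals its boundary. The Bishop–Phelps theorem [1] states that the support points of a closed convex set are dense in its boundary. So there are $a\in U$ and a nonzero continuous linear functional that is nonnegative on $C-a$. This functional does not vanish identically on $C-a$. Thus $T=\overline{\mathbb R_+(C-a)}$ is not a subspace.

Take $d$ from Lemma 2.3. The inequality there is strict and homogeneous, so we may assume $d=b-a$ with $b\in C$. Shortening $d$ gives $b\in U$. Since $C\subset a+T$,
$$\operatorname{dist}(2a-b,C)\ge\operatorname{dist}(-d,T)>\|a-b\|/2.\qquad\square$$

For reflexivity we need a different closed set. We use Ekeland's principle [6] in the following form. If $f$ is continuous and bounded below on a nonempty closed subset $D$ of a Banach space and $\delta>0$, then some $u\in D$ minimizes $f+\delta\|\cdot-u\|$ on $D$.

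The next lemma is in the spirit of the theorem that a space with a strongly subdifferentiable dual norm is reflexive [9]. Here we must also keep the perturbed point in the same exceptional set.

**Lemma 2.5.** *Let $B\subset X$ be closed, bounded and convex, but not weakly compact, and put $\sigma(y)=\sup_{x\in B}\langle x,y\rangle$. There are $\theta>0$ and a nonempty set $W\subset X^*$ with the following property. For every $y\in W$ and $t>0$ there is $g\in X^*$ such that $\|g\|\le1$, $y+tg\in W$, and*
$$\sigma(y+tg)+\sigma(y-tg)-2\sigma(y)\ge\theta t/2.\tag{5}$$

**Proof.** The function $\sigma$ is convex and Lipschitz on $X^*$, and its subdifferentials are subsets of $X^{**}$. The set $\partial\sigma(0)$ is the weak* closure of $B$. It is not contained in $X$, because $B$ is not weakly compact. Hence, for some $\theta>0$, the set
$$W=\{y\in X^*:\operatorname{dist}(\xi,X)>\theta\text{ for some }\xi\in\partial\sigma(y)\}$$
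contains $0$.

Fix $y\in W$ and $t>0$. Choose $\xi\in\partial\sigma(y)$ and $\theta'$ with $\operatorname{dist}(\xi,X)>\theta'>\theta$. Choose $x\in B$ with $\langle x,y\rangle\ge\sigma(y)-\theta t/2$, and define the closed convex set
$$Q=\{g\in X^*:\|g\|\le1,\ \langle x,g\rangle=0,\ \xi(g)\ge\theta'\}.$$
For a finite dimensional subspace $N\subset X$, the restriction of $\xi$ to $N^\perp$ has norm $\operatorname{dist}(\xi,N)>\theta'$. Consequently,
$$\text{for every $x'\in X$ there is $g'\in Q$ with }\langle x',g'\rangle=0.\tag{6}$$
In particular, $Q$ is nonempty. Every $g\in Q$ satisfies (5), since
$$\sigma(y+tg)\ge\sigma(y)+t\theta',\qquad \sigma(y-tg)\ge\langle x,y\rangle\ge\sigma(y)-\theta t/2.$$

It remains to find $g\in Q$ with $y+tg\in W$. Put $\delta=(\theta'-\theta)/4$. By Ekeland's principle, some $g\in Q$ minimizes
$$g'\mapsto\sigma(y+tg')+t\delta\|g'-g\|$$
on $Q$. The convex sum rule gives $\zeta\in\partial\sigma(y+tg)$ with
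$$\zeta(g'-g)\ge-\delta\|g'-g\|\ge-2\delta\qquad(g'\in Q).$$
Monotonicity of $\partial\sigma$ gives $\zeta(g)\ge\xi(g)\ge\theta'$. Hence $\zeta\ge\theta'-2\delta$ on $Q$. By (6), $\|\zeta-x'\|\ge\theta'-2\delta$ for every $x'\in X$. As $\theta'-2\delta>\theta$, we conclude that $y+tg\in W$. □

**Theorem 2.1.** *Let $K$ be a pointed, total, closed convex cone in a real Banach space $X$. Let $\Phi$ be any C-function, and let $G$ be any assignment of bounded linear operators as above.*

(a) *If $K$ is not solid, then $\{x\in K:(x,0)\text{ is regular}\}$ is meager in $K$.*

(b) *If $K^+$ is not solid, then $\{y\in K^+:(0,y)\text{ is regular}\}$ is meager in $K^+$.*

(c) *If all points of $(K\times\{0\})\cup(\{0\}\times K^+)$ are regular, then $X$ is reflexive.*

*In particular, if $K$ admits a Newton regular C-function, then $K$ and $K^+$ are solid and $X$ is reflexive.*

**Proof.** Throughout we use
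$$\operatorname{dist}((x,0),M)\ge\operatorname{dist}(x,K),\qquad \operatorname{dist}((0,y),M)\ge\operatorname{dist}(y,K^+).$$

(a) Since $K$ is total and not solid, its relative interior is empty. Apply Lemma 2.4 to $K$, and then Lemma 2.2 to $Z=K\times\{0\}$.

(b) The same argument applies once we know that a nonempty relative interior makes $K^+$ solid. Let $N$ be the norm closed span of $K^+$, with closed unit ball $B_N$. Suppose that $e+sB_N\subset K^+$ for some $e\in K^+$ and $s>0$. Since $K^+$ is weak* closed, the weak* closure of $B_N$ lies in $s^{-1}(K^+-e)\subset N$. Thus $B_N$ is weak* closed, and so is $N$ by the Krein–Šmulian theorem. The annihilator of $N$ in $X$ is $K\cap(-K)=\{0\}$. Therefore $N=X^*$, and $K^+$ is solid.

(c) By (a), (b) and Baire's theorem, both cones are solid. Fix $e\in\operatorname{int}K^+$. There is $R>0$ with
$$\|x\|\le R\langle x,e\rangle\qquad(x\in K).\tag{7}$$
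So $B=\{x\in K:\langle x,e\rangle=1\}$ is a closed bounded convex set generating $K$. The set $[0,1]B$ has nonempty interior. If $B$ is weakly compact, then so is $[0,1]B$, and $X$ is reflexive.

Suppose that $B$ is not weakly compact, and take $\sigma,\theta,W$ from Lemma 2.5. The map
$$j(y)=\sigma(y)e-y$$
takes values in $K^+$ and is Lipschitz with constant $\ell=1+R\|e\|$. Let $Z$ be the closure of $\{0\}\times j(W)$.

For $y\in W$ and $t>0$, choose $g$ as in Lemma 2.5, and put $a=j(y)$ and $b=j(y+tg)$. Then $\|a-b\|\le\ell t$, and
$$\inf_{x\in B}\langle x,2a-b\rangle=2\sigma(y)-\sigma(y+tg)-\sigma(y-tg)\le-\theta t/2.$$
Elements of $K^+$ are nonnegative on $B$, and elements of $B$ have norm at most $R$. Hence
$$\operatorname{dist}(2a-b,K^+)\ge\frac{\theta t}{2R}\ge\frac{\theta}{2R\ell}\|a-b\|.$$
The first inequality also shows that $a\ne b$. Since $y\in W$ and $t>0$ are arbitrary, $Z$ satisfies the hypothesis of Lemma 2.2. It therefore contains a point that is not regular, a contradiction. □

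**Corollary 2.1.** *None of the following cones admits a Newton regular C-function:*

(a) *the positive cone of an infinite dimensional Banach lattice;*

(b) *the nonnegative cone of $H_0^1(\Omega)$;*

(c) *the positive semidefinite cone in the self-adjoint Hilbert–Schmidt operators on $\ell^2$.*

**Proof.** All these cones are pointed and total.

In (a), suppose that $K$ and $K^+$ are both solid. Then some $u\in K$ dominates the closed unit ball, and (7) holds. For each $n$, an infinite dimensional Banach lattice contains pairwise disjoint positive unit vectors $x_1,\dots,x_n$. Their sum equals their supremum, so it is at most $u$. By (7), $n\le R\langle u,e\rangle$ for every $n$, which is impossible.

In (b), the compactly supported elements are dense in $K$, and none of them is an interior point. In (c), the same holds for the elements of finite rank. So these two cones are not solid. □

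We now turn to cones that satisfy both solidity conditions. For a Banach space $E\ne\{0\}$, let
$$K_E=\{(\alpha,u)\in\mathbb R\times E:\|u\|\le\alpha\}.$$
Its dual cone is $K_{E^*}$. For these cones, complementary pairs with both components nonzero give further information.

**Lemma 2.6.** *Let $m,m'\in M$. Suppose that $\Phi$ is Newton differentiable at $m'$ with respect to $G$, and that (4) holds for this $m$ and all $z$ near $m'$. Then*
$$\limsup_{t\downarrow0}\frac{\operatorname{dist}(m'+t(m-m'),M)}{t}\le\eta\|m-m'\|.$$

**Proof.** For $z=m'+t(m-m')$ we have
$$\Phi(z)=(1-t)\big[\Phi(z)-G(z)(z-m')\big]+t\big[\Phi(z)-G(z)(z-m)\big].$$
The first bracket is $o(t)$. For small $t$, the second has norm at most $\eta\|m-m'\|/\kappa$. Now apply the first inequality in (4). □

We also need two results from Banach space theory. First, if a Banach space carries a nonzero real function with bounded support and Lipschitz derivative, then it has an equivalent norm with modulus of smoothness of power type $2$, and hence has type $2$ ([7]; see [5, Section V.3]). Second, if $E$ and $E^*$ both have type $2$, then $E$ is isomorphic to a Hilbert space, by Kwapień's theorem [15]. The idea of deducing Hilbert structure from smooth functions on a space and its dual goes back to Meshkov [16].

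**Theorem 2.2.** *Suppose that the norms of $E$ and $E^*$ are Fréchet differentiable off the origin. If $K_E$ admits a Newton regular C-function, then $E$ is isomorphic to a Hilbert space.*

**Proof.** By Theorem 2.1, $E$ is reflexive. Regularity is unaffected by equivalent norms, so we use the sum norm on $\mathbb R\times E\times\mathbb R\times E^*$. Let $S$ be the unit sphere of $E$, and let $Ju$ be the derivative of the norm at $u\ne0$. The map $J$ is continuous. The points of $M$ with both components nonzero are
$$\big(\alpha(1,u),\ \beta(1,-Ju)\big),\qquad\alpha,\beta>0,\quad u\in S.\tag{8}$$
We claim that $J$ is Lipschitz near some point of $S$.

Apply Lemma 2.1 to $Z=\{((1,u),0):u\in S\}$ with $\eta=1/20$. We obtain $m_0=((1,u_0),0)$ and $r>0$. Decrease $r$ so that $r<1$ and $\|Ju-Ju_0\|\le\eta$ on $\mathbb B(u_0,r)$. Then
$$\big|\,\|v\|-\|v'\|-\langle v-v',Ju_0\rangle\big|\le\eta\|v-v'\|\qquad(v,v'\in\mathbb B(u_0,r)).\tag{9}$$

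Put $s=r/4$. Let $u,w\in S\cap\mathbb B(u_0,s)$ be distinct, and set $d=(w-u)/\|w-u\|$. By (9), $|\langle d,Ju_0\rangle|\le\eta$. A second use of (9) shows that $\bar u=(u+sd)/\|u+sd\|$ satisfies
$$\|\bar u-u-sd\|\le2\eta s.$$
The points
$$m=((1,\bar u),0),\qquad m'=((1,u),s(1,-Ju))$$
lie in $M\cap\mathbb B(m_0,r)$, with $m\in Z$ and $\|m-m'\|\le4s$. By Lemma 2.6, for all small $t>0$ some point of $M$ lies within $5\eta st$ of
$$\big((1,u+t(\bar u-u)),\ (1-t)s(1,-Ju)\big).$$
For small $t$ this point has the form (8), with a unit vector $u'$ in place of $u$. Comparing components gives
$$\|u'-u-std\|\le7\eta st,\qquad(1-t)\|Ju'-Ju\|\le5\eta t.$$
Taking also $t\le1/2$ and $st\le\|w-u\|$, we obtain
$$\|u'-u\|\le2st,\qquad\|w-u'\|\le\|w-u\|-\frac{st}2,\qquad s\|Ju'-Ju\|\le\frac{st}2.\tag{10}$$

Now fix $u_1,w\in S\cap\mathbb B(u_0,s/3)$, and consider
$$D=\{u\in S:s\|Ju-Ju_1\|+\|w-u\|\le\|w-u_1\|\}.$$
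This set is closed, contains $u_1$, and lies in $\mathbb B(u_0,s)$. Ekeland's principle gives $u\in D$ such that
$$\|w-v\|\ge\|w-u\|-\tfrac15\|v-u\|\qquad(v\in D).$$
If $u\ne w$, the point $u'$ in (10) belongs to $D$ and violates this inequality. Thus $w\in D$, which means that $\|Jw-Ju_1\|\le\|w-u_1\|/s$. Since $J$ is constant along rays, the claim follows.

The function
$$h(u)=\tfrac12\|u\|^2-\langle u,Ju_0\rangle+\tfrac12=\tfrac12(\|u\|-1)^2+\big(\|u\|-\langle u,Ju_0\rangle\big)$$
therefore has a Lipschitz derivative near $u_0$. If $h(u_k)\to0$, then $\|u_k\|\to1$ and $\langle u_k,Ju_0\rangle\to1$. The dual norm is Fréchet differentiable at $Ju_0$, so Šmulian's lemma gives $u_k\to u_0$. Hence the sets $\{h\le\varepsilon\}$ shrink to $u_0$ as $\varepsilon\downarrow0$.

Take $\varepsilon$ small and a smooth function $\tau$ with $\tau(0)=1$ that vanishes on $[\varepsilon,\infty)$. Then $\tau\circ h$ is nonzero and has bounded support and Lipschitz derivative. So $E$ has type $2$. Exchanging the two arguments of $\Phi$ shows that $E^*$ has type $2$ as well, and Kwapień's theorem completes the proof. □

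**Corollary 2.2.** *Let $E$ be an infinite dimensional $L^p$ space, $1\le p\le\infty$. The $p$-order cone $K_E$ admits a Newton regular C-function if and only if $p=2$.*

**Proof.** Theorem 2.1 excludes $p=1,\infty$, and Theorem 2.2 excludes the remaining $p\ne2$.

The case $p=2$ is known (compare [22]), and we recall the argument. Give $\mathbb R\times E$ its Hilbert norm. On the closed regions $\|u\|\le\alpha$, $\|u\|\le-\alpha$ and $|\alpha|\le\|u\|$, the projection of $(\alpha,u)\ne0$ equals, respectively,
$$(\alpha,u),\qquad0,\qquad\tfrac12(\alpha+\|u\|)\big(1,u/\|u\|\big).$$
Each formula is $C^1$ near the nonzero points of its region. For $v\ne0$, let $V(v)$ be the derivative of a formula whose region contains $v$, and put $V(0)=0$. Then $P$ is Newton differentiable with respect to $V$ off the origin. At the origin this follows from Euler's identity $V(v)v=Pv$. By (3), $\rho$ is Newton regular. □

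## 3 Newton's method in Hilbert space

In this section we relate Newton regularity to the behavior of the method itself. Let $X$ be a Hilbert space and $K$ any closed convex cone. Let $A$ be a bounded linear operator that is coercive, meaning $\langle x,Ax\rangle\ge\mu\|x\|^2$ for some $\mu>0$. Put $L(x,y)=y-Ax$. By Stampacchia's theorem, each $q\in X$ determines a unique $m(q)\in M$ with $Lm(q)=q$, and $m(\cdot)$ is Lipschitz. This is the solution pair of the GCP with $F(x)=Ax+q$.

Given $(\Phi,G)$, the primal-dual Newton step from $z$ is the solution $z^+$ of
$$Lz^+=q,\qquad\Phi(z)+G(z)(z^+-z)=0.\tag{11}$$
We call the method *well defined* if $(L,G(z))$ is an isomorphism for each $z$. We call it *superlinear at $q$* if
$$\|z^+-m(q)\|=o(\|z-m(q)\|)\quad\text{as }z\to m(q).$$
Neither (1) nor (2) is assumed here, and the inverses need not be uniformly bounded.

**Lemma 3.1.** *For every well defined method (11) there are a C-function $\Psi$ and an assignment $\widetilde G$ such that $m(q)$ is a regular point of $(\Psi,\widetilde G)$ whenever the method is superlinear at $q$.*

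**Proof.** Define $R(q')h=(L,G(m(q')))^{-1}(h,0)$. The step from $z=m(q')$ is
$$z^+=m(q')+R(q')(q-q').$$
If the method is superlinear at $q$, it follows that
$$\|m(q')-m(q)-R(q')(q'-q)\|=o(\|q'-q\|).$$
Set $\Psi(z)=z-m(Lz)$ and $\widetilde G(z)=I-R(Lz)L$. Then $\Psi^{-1}(0)=M$ and $\operatorname{dist}(z,M)\le\|\Psi(z)\|$. The last display, with $q'=Lz$, gives (2) at $m(q)$. □

The next theorem says that no C-function does better in this respect than the natural residual. For a fixed map in finite dimensions, the relation between abstract Newton derivatives and ordinary Jacobians is studied in [10]. Here the C-function itself is allowed to vary.

**Theorem 3.1.** *For a closed convex cone $K$ in a separable Hilbert space, the following are equivalent.*

(a) *$K$ admits a Newton regular C-function.*

(b) *$P$ is Newton differentiable everywhere with respect to one map $V$, whose values are self-adjoint and satisfy $0\le V\le I$.*

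(c) *For $\Phi=\rho$ and some $G$, the method (11) is well defined and superlinear for every coercive $A$ and every $q$.*

(d) *For some coercive $A$ and some $(\Phi,G)$, the method (11) is well defined and superlinear at every $q$.*

*In that case $\rho$ is Newton regular.*

**Proof.** (a)⇒(b). A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable on a dense set [17]. At such a point, $P'(v)$ is self-adjoint with $0\le P'(v)\le I$, because $P$ is the nonexpansive gradient of the convex function $\frac12\|P(\cdot)\|^2$. For each $v$, choose differentiability points $v_k\to v$ such that $P'(v_k)$ converges in the weak operator topology, and call the limit $V(v)$.

Fix $u$ and $\eta>0$, and put $m=(Pu,Pu-u)$. Since $m$ is regular, (4) holds for all $z$ in a ball about $m$. Let $v$ be a differentiability point near $u$, and put $m'=(Pv,Pv-v)$. Then
$$\rho(m'+t(m-m'))=Pv+t(Pu-Pv)-P(v+t(u-v)).$$
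Lemma 2.6 and (3) give
$$\|Pu-Pv-P'(v)(u-v)\|\le\eta\|m-m'\|\le2\eta\|u-v\|.$$
By weak lower semicontinuity of the norm, the resulting bound $2\eta\|u-v\|$ holds with $V(v)$ in place of $P'(v)$ for all $v$ near $u$. This proves (b).

(b)⇒(c). Put $G(x,y)(\xi,\zeta)=\xi-V(x-y)(\xi-\zeta)$. Then $\rho$ is Newton differentiable with respect to $G$, and it is Newton regular by (3).

Write $V$ for the operator $V(x-y)$, and suppose that $(L,G(x,y))(\xi,\zeta)=(a,b)$. With $w=\xi-\zeta$, we have $\xi-b=Vw$ and $\zeta-b=-(I-V)w$. Hence $\langle\xi-b,\zeta-b\rangle\le0$. Since $\zeta=A\xi+a$, coercivity gives
$$\mu\|\xi-b\|\le\|Ab+a-b\|.$$
Thus $\|(\xi,\zeta)\|\le C\|(a,b)\|$, with $C$ depending only on $A$. The same estimate holds with $tV$ in place of $V$ for $0\le t\le1$, and the operator is invertible at $t=0$. By the method of continuity, $(L,G(z))$ is invertible, with inverse of norm at most $C$. Finally,
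$$\|z^+-m(q)\|\le C\|\rho(z)-G(z)(z-m(q))\|=o(\|z-m(q)\|).$$

The implication (c)⇒(d) is immediate, and (d)⇒(a) follows from Lemma 3.1. □

Theorem 2.1 finds failure at pairs with one component equal to zero. For the two basic function space cones, failure is generic in all of $M$.

We use the following theorem of Mignot [17] and Haraux [12]. For the nonnegative cone of $L^2(\Omega)$ or $H_0^1(\Omega)$, and $(x,y)\in M$, one has
$$\lim_{t\downarrow0}\frac{P(x-y+th)-x}{t}=P_Th,\qquad T=\overline{\mathbb R_+\big((K\cap y^\perp)-x\big)},\tag{12}$$
where $P_T$ is the projection onto $T$.

**Theorem 3.2.** *Let $K$ be the nonnegative cone of $L^2(\Omega)$ or $H_0^1(\Omega)$. For every $(\Phi,G)$, the regular points form a meager subset of $M$. For every coercive $A$ and every well defined method (11), the data $q$ at which the method is superlinear form a meager set.*

**Proof.** We first show that the pairs for which $T$ is not a subspace are dense in $M$. Let $(x,y)\in M$, and regard $y$ as a positive functional. Choose $\varphi_k\in C_c^\infty(\Omega)$ converging to $x$. Then $x_k=\min(x,\varphi_k^+)$ has compact support, converges to $x$, and satisfies $0\le x_k\le x$.

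Next take cutoffs $\chi_k\in C_c^\infty(\Omega)$, with $0\le\chi_k\le1$, that are eventually equal to $1$ on each compact set. The functionals $\chi_ky$ are bounded, since
$$|\langle\chi_kw,y\rangle|\le\langle|w|,y\rangle\le\|w\|\|y\|.$$
They converge to $y$ on test functions, hence weakly. By Mazur's lemma, suitable convex combinations $y_k$ converge to $y$ in norm. These have compact support and satisfy $0\le y_k\le y$. Thus $(x_k,y_k)\in M$.

Choose a nonzero test function $\varphi\ge0$ supported away from the supports of $x_k$ and $y_k$. The cone $T$ of $(x_k,y_k)$ contains $\varphi$. It does not contain $-\varphi$, because its elements are nonnegative almost everywhere on $\{x_k=0\}$. This proves the density.

Now let $(x,y)$ be any pair for which $T$ is not a subspace. By Lemma 2.3, continuity and homogeneity, there is $d$ with $x+d\in K\cap y^\perp$ and $\operatorname{dist}(-d,T)>\|d\|/2$. The points $a=(x,y)$ and $b=(x+td,y)$ lie in $M$ for $0<t\le1$. By (3) and (12),
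$$\operatorname{dist}(2a-b,M)\ge\|x-td-P(x-y-td)\|=t\operatorname{dist}(-d,T)+o(t).$$
For small $t$ this exceeds $\|a-b\|/2$. Lemma 2.2 with $Z=M$ gives the first assertion. The second follows from Lemma 3.1, because $q\mapsto m(q)$ is a homeomorphism onto $M$. □

## 4 Final Remark

We have shown that, for pointed total cones, Newton differentiability and error bounds can coexist on all of $M$ only if both cones are solid and the space is reflexive. We add four comments on the scope of this result.

(1) Each property is available separately for every cone. The function $\operatorname{dist}(\cdot,M)$ has an error bound. For $\alpha>0$, the function $\operatorname{dist}(\cdot,M)^{1+\alpha}$ is Newton differentiable on $M$ with $G=0$. So (1) cannot be weakened to a Hölder error bound with any exponent below one.

(2) The solidity argument is not confined to cones. Let $C$ be a closed convex set with empty relative interior, and let $\Pi$ be any retraction onto $C$. Lemmas 2.2 and 2.4, applied to $I-\Pi$, show that for any choice of derivative $\Pi$ is Newton differentiable at only a meager set of points of $C$. This applies to $\{x:|x|\le1\}$ in $L^2(\Omega)$. The corresponding set in $\ell^2$ is solid, which is consistent with the Newton differentiability of soft thresholding there [11].

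(3) Section 3 concerns the one-step rate from arbitrary nearby pairs, in the given norms, with data ranging over the whole space. It does not exclude fast convergence obtained from smoother data, special starting points, smoothing steps, or rates measured over several steps.

(4) Solidity and reflexivity are not sufficient, as Corollary 2.2 shows. We do not know whether the Hilbert space conclusion of Theorem 2.2 holds for every pointed total cone that admits a Newton regular C-function.
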